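# A Logarithm That No PAC Algorithm Can Remove

Claude

*Autonomous unpublished manuscript*

## Abstract

Simon (2015) reduced, and Hanneke (2016) removed, the factor $\log(1/\epsilon)$ in the sample complexity of realizable binary classification. Hence, if $m_*$ examples suffice for constant accuracy, then $O(m_*/\epsilon)$ examples suffice for accuracy $\epsilon$. For realizable regression and adversarially robust classification, the corresponding upper and lower bounds have remained a squared logarithm apart. We close both gaps and show that one logarithm has to stay. In both settings the worst-case sample complexity is $\Theta\big(\frac1\epsilon(m_*\log\frac1\epsilon+\log\frac1\delta)\big)$. The lower bound holds for all learners, proper or improper, with unlimited computing power, and for each order of magnitude of $m_*$ a single class attains it at all small $\epsilon$. Its cause is information that is present in a training example but is neither shown nor asked for at test time. We also prove a converse. If an example carries only $s$ bits of this kind, then $O\big(\frac1\epsilon((s+1)m_*+\log\frac1\delta)\big)$ examples suffice for classification over an arbitrary label set.

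**Keywords:** PAC-learning, sample size, optimal PAC algorithm, majority vote, regression, robust learning

## 1. Introduction

For a binary concept class of VC-dimension $d$, the history of the factor $\log(1/\epsilon)$ is as follows.

- Consistent algorithms need $O\big(\frac1\epsilon(d\log\frac1\epsilon+\log\frac1\delta)\big)$ examples (Blumer et al., 1989), and some of them really need the logarithm (Auer and Ortner, 2007).
- Simon (2015) replaced it by an iterated logarithm, using a majority vote over consistent hypotheses. Hanneke (2016) removed it and thereby matched the lower bound of Ehrenfeucht et al. (1989). Three independent voters are now known to be enough (Rawal and Zhivotovskiy, 2026).

The same factor has since been removed from boosting over a VC class (Larsen and Ritzert, 2022), from learning partial concepts (Aden-Ali et al., 2023) and from multiclass learning (Pabbaraju, 2026). This suggests a general law. Let $m_*$ be the number of examples that a noise-free problem requires for constant accuracy. Provided that hypotheses can be combined by voting, do $O(m_*/\epsilon)$ examples always suffice for accuracy $\epsilon$? Two central settings have left this undecided.

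- For adversarially robust classification, Montasser et al. (2022) characterize learnability by a dimension $D$. They bound the sample complexity by $\Omega(D/\epsilon)$ and $O\big(\frac D\epsilon\log^2\frac D\epsilon\big)$ at constant confidence, and ask whether the logarithms can be removed.
- For realizable regression, Attias et al. (2023) introduce an analogous dimension and obtain bounds of the same form.

Both dimensions are defined through leave-one-out prediction with error $1/3$. Up to constant factors (and, in regression, a factor 2 in the tolerance), they coincide with $m_*$.

We show that the law fails in both settings, and we determine by how much. For every $d$, there is a regression class and there is a robust classification class with $m_*=\Theta(d)$ and sample complexity
$$\Theta\left(\frac1\epsilon\left(d\log\frac1\epsilon+\log\frac1\delta\right)\right).$$
No problem that admits voting is worse. So the bound of Blumer et al., which in binary classification reflects a poor choice of algorithm, is here the true worst-case sample complexity. Not even one step of Simon's improvement survives. Simon also asked whether hypotheses can be combined more cleverly than by a vote. For these classes, no rule improves on a vote by more than a constant factor.

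The reason is that a training example may contain something that a test instance does not. A real label has low-order digits that nobody is asked to predict. A clean instance has low-order digits that an adversary can erase. We call such information *hidden*. Our second result is that a bounded amount of it is harmless: with $s$ hidden bits per example, the factor $\log(1/\epsilon)$ can be replaced by $s+1$, whatever the label set.

Our arguments relate to earlier work as follows.

- Storing information in the digits of a label is an old device for making a class *easier* than it looks (Bartlett et al., 1996). We store advice that is just good enough for constant accuracy under every distribution. A random tournament then makes the advice of the frequent examples worthless for recognizing the rare ones.
- The general upper bound analyzes boosting (Freund and Schapire, 1997) through the stability of resampling, an idea of da Cunha et al. (2025). The passage from leave-one-out bounds to PAC bounds is due to Aden-Ali et al. (2023). We include proofs because we need these results for general losses.
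- For few hidden bits, we condition on the error region of the current hypothesis, as Schapire (1990) and Simon (2015) do. The new step locates this region by inserting wrong labels while gradually withdrawing correct ones. It needs only yes/no consistency tests, whose use for learning was studied by Daskalakis and Golowich (2024). For $s=0$, the sample bound itself also follows from the work of Pabbaraju (2026).

Section 2 fixes the setting. Section 3 contains the main result and its proof. Section 4 treats a bounded number of hidden bits. Section 5 comments on efficiency and lists open questions.

## 2. Definitions, Notations and Facts

We write $\log$ for the binary and $\ln$ for the natural logarithm. Let $[n]=\{1,\ldots,n\}$ and $[\infty]=\{1,2,\ldots\}$. A binomial random variable $W$ with mean $\mu$ satisfies the Chernoff bound
$$\Pr[W<\mu/2]\le e^{-\mu/8}. \tag{1}$$
We also use Hoeffding's inequality and Sauer's lemma. By the latter, a family of binary patterns of VC-dimension at most $d$ on at most $n$ positions has at most $(en/d)^d$ members, provided that $n\ge d\geq1$.

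A *learning problem* consists of a set of examples, a set of hypotheses, a relation "$h$ errs on $z$", and a class of *concepts*. We identify a concept with the set of examples that it can produce. A distribution $P$, or a sequence of examples, is *realizable* if it is concentrated on one concept. The probability that $h$ errs on $z\sim P$ is denoted by $er_P(h)$. We take measurability for granted. All concepts in our lower bounds are countable.

Learners may be randomized and may know $\epsilon$ and $\delta$. We compare two quantities.

- The *sample complexity* $m(\epsilon,\delta)$ is the least number of examples from which some learner achieves $er_P\le\epsilon$ with probability at least $1-\delta$, for every realizable $P$.
- The number $m_*\ge1$ is the least number of examples from which some learner achieves expected error at most $1/3$, for every realizable $P$.

A problem *admits voting* if, for all hypotheses $h_1,\ldots,h_T$, some hypothesis is correct on every example on which more than half of $h_1,\ldots,h_T$ are correct. We call it their *vote*. The following problems admit voting.

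- *Regression with tolerance $\rho$.* A concept is the graph of a function $X\to[0,1]$, and $h$ errs on $(x,y)$ if $|h(x)-y|>\rho$. The vote is the pointwise median.
- *Robust classification.* Each $x\in X$ has a set $\mathcal U(x)\subseteq X$ of perturbations, and $h:X\to\{0,1\}$ errs on $(x,y)$ if $h(x')\ne y$ for some $x'\in\mathcal U(x)$. A target function produces the examples on which it does not err. The vote is the pointwise majority.
- *Classification with $s$ hidden bits.* A concept is a set $\{(x,f(x),\sigma(x)):x\in X\}$ with $f:X\to Y$ and $\sigma:X\to\{0,1\}^s$. A hypothesis $h:X\to Y$ errs on $(x,y,\sigma)$ if $h(x)\ne y$. The vote is the pointwise plurality.

A learner $B$ is *symmetric* if the distribution of its output does not depend on the order of its input. For $U=(z_1,\ldots,z_j)$, let $U^{-i}$ be $U$ without $z_i$. The *leave-one-out error* of $B$ on $U$ is $\sum_{i}\Pr[B(U^{-i})\text{ errs on }z_i]$. The following lemma is a version of the main theorem of Aden-Ali et al. (2023).

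**Lemma 1** *Suppose that the problem admits voting. Let $B$ be a symmetric learner with leave-one-out error at most $D\le n/2$ on all realizable sequences of lengths $n+1,\ldots,2n$. Then some learner, given $2n$ examples, has error at most $(8D+4\ln(2/\delta)+1)/n$ with probability at least $1-\delta$.*

**Proof** Let $q(S,z)$ be the probability that $B(S)$ is correct on $z$. Let $U_{2n}$ be the sample. For $j=2n,\ldots,n+1$, choose a position $i$ of $U_j$ with probability proportional to the probability that $B(U_j^{-i})$ is correct on the example in that position. Call this example $z_j$, and remove it to obtain $U_{j-1}$. Finally, list $U_n$ in uniformly random order as $z_1,\ldots,z_n$.

The normalizing sum at step $j$ is at least $j-D$. So the density of $(z_1,\ldots,z_{2n})$ with respect to $P^{2n}$ is at most
$$\prod_{j=n+1}^{2n}\frac{j}{j-D}\,q(U_{j-1},z_j)\le e^{2D}\prod_{j=n+1}^{2n}q(U_{j-1},z_j).$$
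Put $a_j=\mathbb E_{z\sim P}\,q(U_{j-1},z)$ and $\bar\epsilon=\frac1n\sum_{j>n}(1-a_j)$. Integrating over $z_{2n},z_{2n-1},\ldots$ and using $a e^{1-a}\le1$, we obtain $\mathbb E\,e^{n\bar\epsilon}\le e^{2D}$. Thus $\bar\epsilon\le(2D+\ln(2/\delta))/n$ with probability at least $1-\delta/2$.

Now draw $M\ge8\ln(2n/\delta)$ independent hypotheses $B(U_{j-1})$, each with a uniformly random $j\in\{n+1,\ldots,2n\}$, and return their vote. The examples on which a single draw errs with probability above $1/4$ have mass at most $4\bar\epsilon$. On any other example, the vote errs with probability at most $e^{-M/8}\le\delta/(2n)$. By Markov's inequality, these other examples contribute at most $1/n$ with probability at least $1-\delta/2$. ■

## 3. Unavoidability of the Logarithmic Factor

Our main result reads as follows. All constants in it are universal.

**Theorem 2** *Let $\epsilon\le2^{-10}$ and $\delta\le1/4$.*

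*(a) Every problem that admits voting satisfies*
$$m(\epsilon,\delta)=O\left(\frac1\epsilon\left(m_*\log\frac1\epsilon+\log\frac1\delta\right)\right).$$

*(b) Let $d\ge1$ and $0<\rho<1/3$. There is a class for regression with tolerance $\rho$, and there is a class for robust classification on $\mathbb R$ with $\mathcal U(x)=[x-\rho,x+\rho]$, such that $m_*=\Theta(d)$ and*
$$m(\epsilon,\delta)=\Theta\left(\frac1\epsilon\left(d\log\frac1\epsilon+\log\frac1\delta\right)\right).$$
*The classes do not depend on $\epsilon$ or $\delta$. For the regression class, the same holds at every tolerance in $[\rho/2,\rho]$.*

We first prove a statement that contains (a) as the case $\gamma=1/6$. We then construct a hard class with hidden bits and transfer it to the two settings of (b).

**Lemma 3** *Suppose that the problem admits voting, and that a learner $A$ has expected error at most $1/2-\gamma$ from $m\geq1$ examples under every realizable distribution, where $0<\gamma<1/2$. Then, for $\epsilon,\delta\le1/2$,*
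$$m(\epsilon,\delta)=O\left(\frac1\epsilon\left(\frac m{\gamma^2}\log\frac1\epsilon+\log\frac1\delta\right)\right).$$

**Proof** Let $\tanh\alpha=2\gamma$ and $T=\lceil\ln(64/\epsilon)/(2\gamma^2)\rceil$. The symmetric learner $B$ gives weight 1 to each position of its input and performs $T$ rounds. In each round, it draws $m$ positions independently in proportion to their weights and runs $A$ on the examples there. It multiplies a weight by $e^{\alpha}$ if the new hypothesis errs at that position, and by $e^{-\alpha}$ otherwise. It returns the vote of the $T$ hypotheses.

Let $U$ be realizable and of length $j\geq2$. In each round, the total weight is multiplied in conditional expectation by at most
$$\cosh\alpha-2\gamma\sinh\alpha=\sqrt{1-4\gamma^2}\le e^{-2\gamma^2}.$$
A position at which the vote errs has final weight at least 1. So $B(U)$ errs on at most $je^{-2\gamma^2T}\le j\epsilon/64$ positions in expectation.

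A run on $U^{-i}$ can be simulated on $U$ by repeating every draw that yields position $i$. The two runs then coincide unless the run on $U$ draws $i$. Hence
$$\Pr[B(U^{-i})\text{ errs on }z_i]\le\Pr[B(U)\text{ draws }i]+\Pr[B(U)\text{ errs on }z_i].$$
For $j\le2n$, the leave-one-out error is therefore at most $D=mT+n\epsilon/32$. Choose $n=\lceil2(8mT+4\ln(2/\delta)+1)/\epsilon\rceil$ and apply Lemma 1. ■

For $d\ge1$ and $s\in\{1,2,\ldots\}\cup\{\infty\}$, we define the *tournament class* $T_{d,s}$, a class with binary labels and $s$ hidden bits. Its domain consists of the $d$ *blocks* $\{j\}\times[s]$, $j\in[d]$, and one further point $*$. The point $*$ always has label 0 and the all-zero hidden string. The hidden string of any other point $u$ is read as a function $g_u$ from the block of $u$ to $\{0,1\}$, called the *advice* of $u$. We say that $u$ is *right about* $v$ if $g_u(v)=f(v)$. Points with label 1 are *positive*, and the others are *negative*.

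The concepts are all choices of labels and advice that obey the following rules within each block.

1. Every point is right about itself.
2. Two positive points are right about each other.
3. Of any other two distinct points, exactly one is right about the other.

**Lemma 4** *Some learner for $T_{d,s}$ has expected error at most $1/2-1/30$ from $d$ examples. Consequently, $m_*=O(d)$.*

**Proof** The learner predicts 0 at $*$, and it guesses at random on every block that its sample misses. On any other block, let $u$ be the first sample point in it. The learner uses $g_u$ with probability $2/3$, and the constant $f(u)$ with probability $1/3$.

Condition on the events that the test point $v$ lies in a given block and that the sample hits this block. Then $u$ and $v$ are independent and identically distributed. Let $\pi$ be the probability that $u$ is positive. By symmetry and Rules 1–3, $u$ is right about $v$ with probability at least $(1+\pi^2)/2$. So the prediction is correct with probability at least
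$$\frac23\cdot\frac{1+\pi^2}2+\frac13\left(\pi^2+(1-\pi)^2\right)=\frac12+\frac1{18}+\left(\pi-\frac13\right)^2.$$
If the blocks have masses $q_1,\ldots,q_d$, then the test point lies in a missed block with probability $\sum_jq_j(1-q_j)^d\le1/e$. The overall advantage is thus at least $(1-1/e)/18>1/30$. Lemma 3 with $\epsilon=\delta=1/6$ gives $m_*=O(d)$. ■

The lower bound rests on the following observation. If Rule 3 is decided by coin tosses, the advice of a negative point about a new point is a fair bit, whatever the label of the new point. The advice of a positive point clears half of the negative points of suspicion. When positives have mass about $\epsilon$, the learner needs about $\log(1/\epsilon)$ of them per block before any new point becomes more likely positive than negative.

**Theorem 5** *Let $d\ge1$, $2^{20}\le s\le\infty$ and $\epsilon\le2^{-10}$. Then $T_{d,s}$ satisfies*
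$$m\left(\epsilon,\frac12\right)>\frac d{512\,\epsilon}\cdot\min\left\{\log\frac1\epsilon,\ \frac12\log s\right\}. \tag{2}$$
*Moreover, $m(\epsilon,\delta)=\Omega\big(\frac1\epsilon\log\frac1\delta\big)$ for $\delta\le1/4$.*

**Proof** Put
$$\epsilon_0=\max\{\epsilon,s^{-1/2}\}\le2^{-10},\qquad\lambda=\epsilon/\epsilon_0,\qquad p=16\epsilon_0,\qquad N=\lfloor\epsilon_0^{-2}\rfloor\le s.$$
The right-hand side of (2) equals $d\log(1/\epsilon_0)/(512\epsilon)$. Fix a learner whose sample size $n$ does not exceed it. The distribution of the instances puts mass $1-\lambda$ on $*$ and spreads mass $\lambda$ uniformly over $X_0=[d]\times[N]$.

We choose the concept at random. The points of $X_0$ are positive independently with probability $p$. For each pair in $X_0$ to which Rule 3 applies, an independent fair coin decides which point is right about the other. All points outside $X_0$ are negative. In a pair that involves such a point, the point with the smaller second coordinate is the one that is right. In particular, the advice of a point of $X_0$ vanishes outside $X_0$.

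Let $S$ be the set of sampled points of $X_0$. Call a block *poor* if it contains at most $\frac12\log(1/\epsilon_0)$ positive points of $S$. The set $S$ has expected size at most $n\lambda$, and its expected number of positive points is at most $n\lambda p$. By Markov's inequality, both of the following hold with probability at least $3/4$.

- We have $|S|\le8n\lambda\le dN/4$.
- The set $S$ has at most $8n\lambda p\le\frac d4\log(1/\epsilon_0)$ positive points, so that at least half of the blocks are poor.

Condition on the sampled instances, their labels, their advice about each other, and the coins of the learner. Assume that the two statements hold. Then the set $V$ of points of $X_0\setminus S$ in poor blocks has size at least $dN/4$.

For $v\in X_0\setminus S$, let $c_v=(g_u(v))_u$, where $u$ ranges over the points of $S$ in the block of $v$. The vectors $c_v$ are the only part of the learner's input that is still random. The pairs $(f(v),c_v)$ are independent for different $v$, because they depend on disjoint sets of labels and coins.

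**Claim:** For $v\in V$, we always have $\pi_v:=\Pr[f(v)=1\mid c_v]\le1/2$.

Suppose that the block of $v$ contains $k$ positive and $l$ negative points of $S$. If $v$ is negative, then Rule 3 governs all $k+l$ entries of $c_v$, so they are independent fair bits. If $v$ is positive, then the $k$ entries of the positive points equal 1, and the other $l$ entries are independent fair bits. For every vector $c$, therefore,
$$\Pr[f(v)=1,\ c_v=c]\le p\,2^{-l}\qquad\text{and}\qquad\Pr[f(v)=0,\ c_v=c]=(1-p)2^{-k-l}.$$
Since the block is poor, $2^{-k}\ge\sqrt{\epsilon_0}\ge32\epsilon_0=2p$. Together with $1-p\ge1/2$, this proves the claim.

Given all vectors $c_v$, the learner's hypothesis is fixed, while the labels in $V$ are independent with means $\pi_v$. Whatever the hypothesis predicts at $v$, it errs with probability at least $\pi_v$. So its number of errors in $V$ stochastically dominates the number of positive points in $V$. After averaging over the vectors $c_v$, the latter number is binomial with mean $|V|p\ge dNp/4\ge4N\epsilon_0>16$. By (1), it is at least $dNp/8$ with probability greater than $3/4$. That many errors have mass $\lambda p/8=2\epsilon$.

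Altogether, the learner fails with probability at least $9/16$ for a random concept. Hence it does so for some fixed concept, which proves (2).

For the last assertion, take two points $u,v$ of one block, with masses $1-2\epsilon$ and $2\epsilon$. There are two concepts in which all points other than $v$ are negative and $g_u\equiv0$, and which differ in $f(v)$. They cannot be told apart unless $v$ is sampled. On one of them, the learner fails with probability at least $(1-2\epsilon)^n/2$. ■

**Proof of Theorem 2** Only (b) remains. By Lemmas 3 and 4 and Theorem 5, the class $T_{d,\infty}$ has $m_*=O(d)$ and the asserted sample complexity. Comparing Theorem 5 with (a) shows that also $m_*=\Omega(d)$. It therefore suffices to find problems of the two required kinds that are equivalent to $T_{d,\infty}$.

We encode a hidden string $g$ by
$$c(g)=\sum_{k\ge1}g(k)3^{-k}\in[0,1/2].$$
This map is injective. Below, $g_*$ denotes the all-zero string.

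*Regression.* Represent a concept by the function $y(u)=|f(u)-\rho\,c(g_u)|$, which has values in $[0,1]$. The example $(u,y(u))$ determines $(u,f(u),g_u)$, and vice versa. The prediction $f(u)$ is within $\rho/2$ of $y(u)$. Conversely, a prediction within $\rho$ of $y(u)$ is within $3\rho/2<1/2$ of $f(u)$, so rounding it gives $f(u)$. At every tolerance in $[\rho/2,\rho]$, learners can thus be translated in both directions without increasing the error.

*Robust classification.* Assign distinct integer multiples $a_u$ of $10\rho$ to the points $u$ of the domain. Given a concept, let $x_u=a_u+\rho\,c(g_u)$. Define the target function to equal $f(u)$ on $[x_u-\rho,x_u+\rho]$, and to equal the indicator function of the rationals outside these intervals.

Any other interval of length $2\rho$ contains an open interval that misses all of them, so the target is not constant on it. Hence the target produces exactly the examples $(x_u,f(u))$. Such an example determines $(u,f(u),g_u)$, and vice versa.

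Given a hypothesis $h$ for $T_{d,\infty}$, predict $h(u)$ on $[a_u-2\rho,a_u+2\rho]$. This is robustly correct at $x_u$ whenever $h(u)=f(u)$. Conversely, if $h'$ is robustly correct at $x_u$, then $h'(a_u)=f(u)$, because $a_u\in\mathcal U(x_u)$. Again the two problems are equivalent. ■

## 4. Reaching Optimality When Little Is Hidden

Theorem 5 produces the full logarithm only if $s$ grows with $1/\epsilon$. Some growth is necessary.

**Theorem 6** *For classification with $s<\infty$ hidden bits, over any label set $Y$ and for $\epsilon,\delta\le1/2$,*
$$m(\epsilon,\delta)=O\left(\frac1\epsilon\left((s+1)m_*+\log\frac1\delta\right)\right).$$

Call a set of pairs $(x,y)$ *consistent* if some concept has these labels. Hidden strings are ignored here. The *Natarajan dimension* is the largest number of points that can each be given two different labels so that every choice of one label per point is consistent.

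**Lemma 7** *The Natarajan dimension is $O((s+1)m_*)$.*

**Proof** Take $d$ points as in the definition and one concept for each of the $2^d$ choices. Let the instances be uniform on these points, and consider a learner that attains $m_*$. By averaging, we can fix its coins and its $m_*$ training instances so that its average error over the $2^d$ concepts is at most $1/3$. Then its error is below $2/5$ for at least $2^d/6$ of them.

The learner now has at most $2^{(s+1)m_*}$ possible inputs. By Hoeffding's inequality, a single hypothesis has error below $2/5$ for at most $2^de^{-d/50}$ of the concepts. Thus $e^{d/50}\le6\cdot2^{(s+1)m_*}$. ■

The next lemma finds most of the error region of a hypothesis, at the cost of few false alarms. The number of errors that it must see does not depend on how rare false alarms are to be. The proof of Theorem 5 shows that this is exactly what fails for the tournament class.

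**Lemma 8** *Let $d\ge1$ bound the Natarajan dimension, and put $r=64d$ and $q=2^{48}$. Let $f$ be the target labeling, let $h$ be any hypothesis, let $E=\{x:h(x)\ne f(x)\}$, and let $b\ge1$ be an integer. From $qr$ examples drawn from $Q=P(\cdot\mid E)$ and $rb$ examples drawn from $P$, all independent, one can construct a set $F\subseteq X$ with*
$$\mathbb E\,Q(X\setminus F)\le\frac18\qquad\text{and}\qquad\mathbb E\,P(F\setminus E)\le\frac1b.$$

**Proof** Divide the examples from $Q$ into $r$ groups of size $q$. Let $z_i$ be the first instance of group $i$, and let $\Sigma$ consist of all other members of all groups, with their true labels. Divide the examples from $P$ into batches $B_1,\ldots,B_r$ of size $b$, and put
$$\Sigma_i=\Sigma\cup B_{i+1}\cup\cdots\cup B_r\qquad(0\le i\le r).$$
Starting from $\tau_0=\emptyset$, perform the following steps for $i=1,\ldots,r$.

1. Let $F_i$ be the set of all $x$ such that $\tau_{i-1}\cup\Sigma_i\cup\{(x,h(x))\}$ is inconsistent.
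2. If $z_i\notin F_i$, let $\tau_i=\tau_{i-1}\cup\{(z_i,h(z_i))\}$ and call $i$ *accepted*. Otherwise let $\tau_i=\tau_{i-1}$.

Return $F=F_i$ for a uniformly random $i\in[r]$. Note that $\tau_i$ consists of wrong labels. Since the sets $\Sigma_i$ decrease, $\tau_i\cup\Sigma_i$ is consistent for every $i$. Let $J^*$ be the set of accepted indices.

*Missed errors.* The point $z_i$ is independent of $F_i$. Hence $\mathbb E\,Q(X\setminus F)=\mathbb E|J^*|/r$.

Fix $J\subseteq[r]$. If $J^*=J$, then some concept has the following behavior on each group $i\in J$: it agrees with $h$ on $z_i$ and with $f$ on the other $q-1$ members. We may generate the groups first and then choose the position of each $z_i$ uniformly within its group. Since $h\ne f$ on all these points, the $q^{|J|}$ choices for the groups in $J$ give distinct patterns of $h$-labels and $f$-labels.

The consistent patterns of $h$-labels and $f$-labels form a family of VC-dimension at most $d$. By Sauer's lemma, there are at most $(eqr/d)^d\le2^r$ of them. So $\Pr[J^*=J]\le2^rq^{-|J|}$, and
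$$\Pr[|J^*|\ge r/16]\le2^r\cdot2^r\cdot q^{-r/16}=2^{-r}\le1/16.$$
It follows that $\mathbb E|J^*|/r\le1/8$.

*False alarms.* Condition on the examples from $Q$. For $J\subseteq[r]$, let $V_i^J$ be the set of all $x$ such that
$$\{(z_j,h(z_j)):j\in J,\ j<i\}\cup\Sigma_i\cup\{(x,f(x))\}$$
is inconsistent. Then $F_i\setminus E\subseteq V_i^{J^*}$. Moreover, no instance of $B_i$ lies in $V_i^{J^*}$, because $\tau_{i-1}\cup\Sigma_{i-1}$ is consistent and $\Sigma_{i-1}=\Sigma_i\cup B_i$.

For fixed $J$, the set $V_i^J$ depends only on $B_{i+1},\ldots,B_r$. Integrating over $B_1,B_2,\ldots,B_r$, in this order, gives
$$\mathbb E\prod_{i=1}^r\mathbf 1[B_i\text{ misses }V_i^J]\;e^{bP(V_i^J)}\le1.$$
Summing over $J$, we obtain $\mathbb E\exp\big(b\sum_iP(V_i^{J^*})\big)\le2^r$. Jensen's inequality now yields $\mathbb E\,P(F\setminus E)\le(\ln2)/b$. ■

**Proof of Theorem 6** Let $q$ and $r$ be as in Lemma 8, with $d$ given by Lemma 7. By Lemma 3, some learner $A$ has expected error at most $1/8$ from $m'=O(m_*)$ examples, and we may assume $m'\ge2$. A hypothesis $h$ is *corrected at level $b$* as follows.

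1. Draw $2qrb$ examples. If $h$ errs on fewer than $qr$ of them, keep $h$ and stop.
2. Construct $F$ by Lemma 8, from the first $qr$ errors and $rb$ new examples.
3. Draw $2m'b$ new examples. If fewer than $m'$ lie in $F$, keep $h$. Otherwise, run $A$ on the first $m'$ of those in $F$, and replace $h$ on $F$ by the result.

For $R\ge2$ and $t\in[0,1]$, we have
$$t\cdot\Pr[\mathrm{Bin}(2Rb,t)<R]\le1/b. \tag{3}$$
This is trivial if $t\le1/b$. Otherwise, the mean $\mu=2Rbt$ exceeds $2R$, and (1) bounds the left-hand side by $\mu e^{-\mu/8}/(2Rb)\le1/b$.

Let $t=er_P(h)$. The expected error after the correction is at most the sum of the following contributions.

- Stopping in Step 1 contributes at most $1/b$, by (3).
- Errors outside $F$ contribute at most $t/8$, by Lemma 8.
- Errors inside $F$ when Step 3 keeps $h$ contribute at most $1/b$, by (3) applied to $P(F)$.
- Errors of $A$ contribute at most $\mathbb E\,P(F)/8\le(t+1/b)/8$.

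The total is at most $t/4+3/b$. Start from any hypothesis and correct it at the levels $2,4,\ldots,2^k$. By induction, the expected error is then at most $6\cdot2^{-k}$, and $O((r+m')2^k)$ examples have been used. So there is a learner $A'$ whose expected error from $n$ examples is at most $D'/n$ for every $n\ge1$, where $D'=O((s+1)m_*)$.

It remains to obtain the dependence on $\delta$. We use a standard resampling step (see Daniely and Shalev-Shwartz, 2014). Let $B(S)$ run $A'$ on $|S|$ independent uniform draws from $S$. Let $U$ be realizable and of length $j\ge2$, and run $A'$ on $j-1$ uniform draws from $U$. Position $i$ is missed with probability $(1-1/j)^{j-1}\ge1/e$. Given this event, the output is distributed as $B(U^{-i})$. Hence
$$\frac1{ej}\sum_i\Pr[B(U^{-i})\text{ errs on }z_i]\le\frac{D'}{j-1}.$$
So $B$ has leave-one-out error at most $2eD'$, and Lemma 1 completes the proof. ■

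## 5. Final Remarks

Voting alone leads from constant accuracy to accuracy $\epsilon$ at a cost of order $\frac1\epsilon\log\frac1\epsilon$, and in general nothing does better. The improvements that began with Simon (2015) rely on structure that regression and robust classification need not have.

**Scope of the lower bound.** Theorem 2(b) is a worst-case statement, and its classes are built for the purpose. It excludes any bound of order $D/\epsilon$ in which $D$ depends only on the sample size needed for constant accuracy. It does not exclude such bounds for larger parameters. One example is the bound of Hanneke and Shaeiri (2026) for robust learning, which is stated in terms of the VC-dimension.

**Efficiency issues.** The learner of Theorem 2(a) makes polynomially many calls to the given constant-accuracy learner. The learner of Theorem 6 needs, in addition, polynomially many decisions whether a labeled set is consistent, both in training and in prediction. It never searches the label set and never asks for a consistent hypothesis. We have not tried to optimize any constants.

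We leave the following questions open.

- With $s$ hidden bits, the worst value of $\epsilon\,m(\epsilon,1/4)/m_*$ lies between $\Omega(\log s)$ and $O(s+1)$, by Theorems 5 and 6. What is its order?
- Is there a single problem, admitting voting, whose sample complexity is of order $\frac1\epsilon\log\log\frac1\epsilon$, or matches another of Simon's iterated-logarithm bounds?
- In the tournament class, both labels come with advice. Can the logarithm be removed if only one of the two labels carries hidden information?
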